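# Polynomial-size linear formulations for bounded products and conic integer hulls in fixed dimension

Claude

*Autonomous unpublished manuscript*

Many solvers for mixed-integer nonlinear programming (MINLP) bound the optimum with a linear program (LP). They strengthen it with tangent-type inequalities for the nonlinear constraints and with cuts for integrality. Starting from a convex relaxation $K$, the best that these two tools can reach is the *integer hull* $\operatorname{conv}(K\cap\mathbb Z^d)$. This paper asks how large an LP is needed to reach it.

Bounded products are a basic example. Belotti, Miller, and Namazifar [10] studied

$$M_n=\Big\{x\in[\ell,u]\subset\mathbb R^{n+1}: x_{n+1}=\prod_{i=1}^n x_i\Big\},$$

where $0\le \ell<u$ and $\prod_{i\le n}\ell_i\le\ell_{n+1}<u_{n+1}\le\prod_{i\le n}u_i$. They derived an infinite family of *lifted tangent inequalities* (LTIs), all of which hold on the convex set

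$$H_n=\operatorname{conv}\Big\{x\in[\ell,u]: x_{n+1}\le\prod_{i=1}^n x_i\Big\}.$$

LTIs make no use of integrality. For integer variables, finitely many inequalities suffice, but their number is exponential in the input size. Already the integer hull of $\{x\in\mathbb R^2_+:x_1x_2\ge N\}$ has $\Omega(N^{1/3})$ edges [1, 7], and balls behave similarly [8].

We show that auxiliary variables remove this growth for every bounded second-order cone system in fixed dimension. A *formulation* of a polytope is a bounded system of rational linear inequalities that projects onto it. All data are rational and written in binary. The degrees of our polynomial bounds depend on the dimension.

**Theorem 1** *Fix $d$. Let $K\subset\mathbb R^d$ be defined by finite bounds on the variables and any number of second-order cone constraints. For $p\le d$, let $X=\{x\in\mathbb Z^p:(x,x')\in K\text{ for some }x'\}$. Then a formulation of $\operatorname{conv}X$, of polynomial size, can be computed in polynomial time.*

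For fixed $n$, this gives the exact integer hull of $H_n$. We obtain the same for a lower bound on a monomial with positive rational exponents over a box (Theorem 4). With exponential cones, or with continuous variables kept in the hull, the result holds in fixed dimension up to a feasibility tolerance $\varepsilon$, at a cost polynomial in $\log(1/\varepsilon)$ (Theorem 3). Convexity cannot simply be dropped: it is NP-complete to decide whether $M_2$ contains an integer point (Theorem 2).

For linear systems in integer variables, Theorem 1 follows from the classical polynomial bound on the number of vertices [14]. Ben-Tal and Nemirovski [11] approximate second-order cones by small LPs, without integrality. Cevallos, Weltge, and Zenklusen [12] use lattice flatness to remove $p$ integer variables approximately, with a size factor of order $\varepsilon^{-p}$. Khachiyan and Porkolab [18] optimize over $X$ in polynomial time. Efficient optimization does not in general give a small formulation [23], and neither does low dimension [15, 19].

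The proof builds an LP that simulates a branching tree of exponential size. For each valid inequality, only one path of the tree matters. A point that leaves this path gains enough slack to pay for all later errors of the simulation. Section 2 bounds these errors, Section 3 builds the LP, and Section 4 builds the trees.

## 1. Integer Points of $M_2$

For continuous variables, the convex hull of $M_2$ is known [2, 10, 21]. If the bounds are integral and those on $x_3$ are trivial, its vertices are integral, so integrality changes nothing. Nontrivial bounds behave differently, because a short arc of a hyperbola can imitate a parabola.

Manders and Adleman [20] proved it NP-complete to decide, given $a,b,c$, whether $s^2\equiv a\pmod b$ for some integer $1\le s\le c$. We may assume $0\le a<b$ and $2\le c\le b$. Put $B=3b^2$ and

$$\ell=(Bb+1,\;0,\;B^3b^2-Ba),\qquad u=(Bb+c,\;2B^2b,\;\ell_3+b^2).$$

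Write an integer pair as $x_1=Bb+s$ and $x_2=B^2b-Bs+t$. Then

$$x_1x_2-\ell_3=B(bt-s^2+a)+st.\tag{1}$$

If $s$ solves the congruence, then $t=(s^2-a)/b$ lies in $[0,b]$, and (1) gives an integer point of $M_2$.

Conversely, take an integer point of $M_2$. By (1), $t(Bb+s)=B(s^2-a)+x_3-\ell_3$ lies in $(-Bb,2Bb^2]$. Hence $0\le t\le2b$, and $|x_3-\ell_3-st|\le 2b^2<B$. Now (1) forces $s^2=a+bt$. Membership in NP is clear, so we have proved the following.

**Theorem 2** *Given $\ell$ and $u$, it is NP-complete to decide whether $M_2\cap\mathbb Z^3\neq\emptyset$. Unless $\mathrm P=\mathrm{NP}$, no formulation of $\operatorname{conv}(M_2\cap\mathbb Z^3)$ can be computed in polynomial time.*

## 2. Linear Inequalities for Circuits

Our LP has to contain the computations that describe a branching tree. Relaxing each gate of a Boolean circuit separately is not enough, since a fractional error can double at every gate. Hrubeš [16] relates circuits to nonnegative factorizations when a very small margin is allowed, and [25] turns optimization algorithms into Minkowski differences of formulations. We need an error bound that does not grow with the circuit.

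The variables below are local distributions, as in Sherali and Adams [24]. The argument imitates the search for a first differing bit by hashing, known from communication complexity [22].

**Probes and Weightings.** Consider a circuit with wires $w_1,\dots,w_s$. Each wire is an input or a *gate*, that is, a function of at most two earlier wires. Let $\Omega=\mathbb F_2^s$. A *probe* is a linear map on $\Omega$ with $O(\log s)$ output bits. Fix polynomially many probes, including the single wires. An *atom* of a set $J$ of probes is a nonempty common level set. An *event* is a subset of $\Omega$ determined by at most 10 probes.

A *weighting* $y$ has a variable for each set $J$ of at most 30 probes and each atom of $J$. For $J'\subset J$, the variable of an atom of $J'$ must equal the sum of the variables of the atoms of $J$ inside it. Atoms are affine subspaces, so these equations can be written in polynomial time.

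Each event $A$ then has a weight $y(A)$ that does not depend on its description. Weights add when two disjoint events have an event as their union. Nonnegative weightings also obey the union bound for events determined by a common set of 10 probes. We call $y$ *sound* if it is nonnegative and, for each gate, the event that this gate is computed wrongly has weight zero.

Given a correct computation $w^\star$ and a map $h$, write $[h]=\{w:h(w)\ne h(w^\star)\}$.

**Lemma 1** *One can compute in polynomial time a family of probes with the following property, which persists when probes are added. For every sound $y$, every correct computation $w^\star$, every event $W$ determined by one probe, and every $t$,*

$$y(W\cap[w_t])\le 2\sum_{i\le t,\ w_i\text{ an input}}y(W\cap[w_i]).\tag{2}$$

*Proof.* We construct probes for one $t$ and take the union over all $t$. Write $\mu(A)=y(W\cap A)$. Let $m\ge2$ be minimal with $m^m\ge s$. Take a field $\mathbb F$ of characteristic two with $40m^4\le|\mathbb F|<80m^4$, and put $\delta=m^2/|\mathbb F|$. Note that $|\mathbb F|^m=s^{O(1)}$.

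Consider the complete $m$-ary tree of depth $m$. Its $i$th leaf carries the map $h_i=w_i$ if $i\le t$, and $h_i=0$ otherwise. A *seed* is a pair $(\rho,\sigma)\in\mathbb F^m\times\mathbb F^m$. For a node $v$ at depth $j-1$ with children $v1,\dots,vm$, define

$$h_v=\sum_{c=1}^m\rho_j^{c-1}h_{vc},\qquad g_{vc}=\sum_{c'<c}\sigma_j^{c'-1}h_{vc'}.$$

For each seed and node, include two probes. One lists $h$ at the children of the node, and the other lists $h$ and $g$ along the path to it. A third kind is added below. Expectations refer to uniform seeds.

*Detection.* Let $B\subseteq[w_i]$ be determined by at most four probes and independent of the seed. Let $h$ be either $h_v$ with leaf $i$ below $v$, or $g_{vc}$ with leaf $i$ below some $vc'$, $c'<c$. Then

$$\mathbb E\,\mu(B\setminus[h])\le\delta\,\mu(B).\tag{3}$$

To see this, let $v'$ be a child of $v''$ on the path to leaf $i$, with $v'$ at depth $j$. The probe that lists the children of $v''$ does not depend on $\rho_j$. On each of its atoms inside $[h_{v'}]$, the difference $h_{v''}(w)-h_{v''}(w^\star)$ is a nonzero polynomial in $\rho_j$ of degree less than $m$. Therefore

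$$\mathbb E\,\mu(B\setminus[h_{v''}])\le\mathbb E\,\mu(B\setminus[h_{v'}])+\frac m{|\mathbb F|}\,\mu(B).$$

Summing along the path proves (3). For $g_{vc}$, the last step uses $\sigma$ in place of $\rho$.

Inequality (3) also holds for $h=h_v$ when $B\subseteq[h'_v]$ is determined by two probes and $h'_v$ comes from another, fixed seed. On $B$, take the first bit of $h'_v$ that differs from its value at $w^\star$. This bit is a parity of wires below $v$. Bisect its support repeatedly, entering the left half if its parity differs and the right half otherwise. The process ends at a differing wire. Each branch of this decision tree reads $O(\log s)$ parities, which we include as a probe. Adding weights along the tree splits $B$ into events to which (3) applies.

*Search.* Define

$$A_{\rm root}=[h_{\rm root}],\qquad A_{vc}=(A_v\cap[h_{vc}])\setminus[g_{vc}].$$

Let $S_j$ be the sum of $\mathbb E\mu(A_v)$ over the nodes at depth $j$. For $v$ at depth $j-1$, fix $\rho,\sigma_1,\dots,\sigma_{j-1}$ and the values of $h$ at the children of $v$. On $A_v$, some child differs. The first such child always satisfies the conditions defining $A_{vc}$. Each later child does so for fewer than $m$ values of $\sigma_j$. Hence $S_j\le(1+\delta)S_{j-1}$, and $S_j\le2S_0$ for all $j$.

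*Two searches.* Mark a second, independent seed by primes. Let $R_j$ be the sum of $\mathbb E\mu(A_v\cap A'_v)$ at depth $j$. Detection gives $R_0\ge(1-\delta)S_0$.

On $A_v\cap A_v'$, if both seeds detect the same children, the first of these gives $A_{vc}\cap A'_{vc}$. Otherwise, one seed detects a child that the other misses. Apply (3) to $B=A_v\cap[h_{vc}]$, averaging over the primed seed, and then exchange the roles of the seeds. This gives $R_{j-1}\le R_j+2m\delta S_{j-1}$, so

$$R_m\ge(1-\delta-4m^2\delta)S_0.\tag{4}$$

Finally consider a leaf $i$. It contributes nothing to $R_m$ if $i>t$, and at most $\mu([w_i])$ if it is an input. Suppose it is a gate. Since $A_i\subseteq[w_i]$ and $y$ is sound, one of its at most two arguments $w_k$ differs on $A_i$, apart from weight zero.

Let $v$ be the highest node on the path to $i$ that is not above $k$. As $k<i$, leaf $k$ lies below an earlier sibling of $v$. The event $A'_i$ is disjoint from $[g'_v]$. Thus (3), applied to $B=A_i\cap[w_k]$ for each argument, bounds the contribution of leaf $i$ by $2\delta\,\mathbb E\mu(A_i)$. Therefore

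$$R_m\le4\delta S_0+\sum_{i\le t,\ w_i\text{ an input}}\mu([w_i]).$$

Combine this with (4), with $\delta\le1/(40m^2)$, and with $S_0\ge(1-\delta)\mu([w_t])$, which follows from (3). The result is (2). ∎

## 3. Linear Inequalities for Branching Schemes

Let $Y\subset\mathbb Z^d$ be finite and nonempty. A *digit* is a bit string of fixed length. A *branching scheme* of depth $T$ assigns a *cell* $Y_\pi$ to each word $\pi$ of at most $T$ digits. We require that $Y_\emptyset=Y$ and that the children $Y_{\pi a}$, some possibly empty, partition $Y_\pi$.

The scheme is *efficient* if $T$ and the encoding lengths of the points of $Y$ are polynomial in the input size, and if one can optimize a linear function over any cell, or find it empty, in polynomial time.

An affine function $f$, nonnegative on $Y$, is *$C$-tame* if the cells $Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_T$ along some word satisfy

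$$f\le C4^{-k}\ \text{ on }Y_k,\qquad f\ge4^{-k}\ \text{ on }Y_{k-1}\setminus Y_k,\qquad f=0\ \text{ on }Y_T.\tag{5}$$

**Proposition 1** *Fix $d$. Given an efficient scheme and an integer $C$, one can compute a formulation of a polytope $P\supseteq Y$ on which every $C$-tame function is nonnegative. The time is polynomial in the input size and $C$.*

The rest of this section is the proof. Constants in $O(\cdot)$ depend only on $d$ and the digit length.

**Local Coordinates.** In each nonempty cell, choose affinely independent points that span it and give all its points barycentric coordinates in $[-2,2]$. The exchange method of Awerbuch and Kleinberg [4] finds them. Start from any affine basis, obtained by linear optimization. While some point has a coordinate of absolute value above 2, exchange it into the basis. Each exchange more than doubles the volume of a lattice simplex, so there are polynomially many.

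Let $\xi_\pi(x)\in[-2,2]^{d+1}$ be these coordinates, padded with zeros. There is a matrix $V$ with $(1,x)=V\xi_\emptyset(x)$ on $Y$. If $\pi^-$ is the parent of $\pi$, then

$$\xi_{\pi^-}(x)=U_\pi\,\xi_\pi(x)\qquad(x\in Y_\pi).\tag{6}$$

The columns of $U_\pi$ are the parent coordinates of the basis of $Y_\pi$, followed by zero columns. Set $U_\pi=0$ for an empty cell.

Let $\gamma_\pi\in[1,2)$ be a common denominator of $U_\pi$ divided by a power of two. Then $\gamma_\pi$, and each entry of $\gamma_\pi U_\pi$ increased by 4, lies in $[0,8)$ and has a finite binary expansion of polynomial length.

**The Circuit.** Let $\mathcal G$ be the grid of mesh $1/(8d+8)$ in $[0,4C]^{d+1}$. Build a circuit whose inputs are $T$ digits. After digit $k$ and before digit $k+1$, place gates that compute the following from the prefix $\pi$ of length $k$:

- if $k\ge1$, the binary expansions just described, each bit on its own wire;
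- if $k<T$, a bit $\chi_{k+1,a,v}$ for each digit $a$ and each $v\in\mathcal G$, equal to 1 exactly when $v^\top\xi_\pi(x)\ge3/4$ for all $x\in Y_{\pi a}$.

By efficiency, this circuit can be constructed in polynomial time. Let $s\ge C$ be its size. Multiplying (6) by $\gamma_\pi$ gives an identity

$$\Big(L_{k0}+\sum_iw_iL_{ki}\Big)\big(\xi_{\pi^-}(x),\xi_\pi(x)\big)=0.$$

Here the $L_{ki}$ are fixed matrices with entries in $[-4,4]$, and only wires before digit $k+1$ occur.

**The Formulation.** Use the probes of Lemma 1, together with a probe for each run of at most $\nu$ consecutive digits. The number $\nu=O(\log s)$ is chosen below. The variables are $x$, a sound weighting $y$ with $y(\Omega)=1$, and weightings $z_0,\dots,z_T$ with values in $\mathbb R^{d+1}$. Write $\bar z_k=(z_{k-1},z_k)$ and impose

$$(1,x)=Vz_0(\Omega),\qquad \|z_k(A)\|_\infty\le2y(A),\tag{7}$$

$$L_{k0}\,\bar z_k(A)+\sum_iL_{ki}\,\bar z_k(A\cap\{w_i=1\})=0,\tag{8}$$

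$$v^\top z_{k-1}(A)\ge\tfrac34\,y(A).\tag{9}$$

In (7), $A$ is any atom. In (8), it is an atom of a single probe. In (9), it is any atom on which digit $k$ equals $a$ and $\chi_{k,a,v}=1$.

Let $P$ be the projection onto $x$. To see that $P\supseteq Y$, take $x\in Y$ and put all the weight on the computation for its word. Let $z_k(A)$ be $y(A)$ times the coordinates of $x$ at depth $k$. All constraints then hold.

**Validity of Tame Inequalities.** Take any feasible solution and any tame $f$. Let $w^\star$ be the computation on the word in (5). Let $\beta_k$ list the values of $f$ at the basis of $Y_k$, padded with zeros, and let $U_k$ be the matrix of $Y_k$. Then

$$0\le\beta_k\le C4^{-k},\qquad \beta_k^\top=\beta_{k-1}^\top U_k,\qquad\beta_T=0.$$

Let $E_k$ be the event that digit $k$ differs from that of $w^\star$. Let $W_k$ be the event that no digit $j$ with $k-\nu<j\le k$ differs, so that $W_0=\Omega$. Put

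$$\kappa_k=y(W_{k-1}\cap E_k),\qquad \sigma_k=\sum_{j\le k-\nu}\kappa_j.$$

Since $W_{k-1}\setminus W_k=W_{k-1}\cap E_k$, induction gives $y(E_j)\le y(\Omega\setminus W_j)\le\kappa_1+\dots+\kappa_j$. The definition of $W_k$ and Lemma 1 now give

$$y(W_k\setminus W_{k-1})\le\sigma_k,\qquad y(W_k\cap[w_i])\le2s\sigma_k\tag{10}$$

for every wire $w_i$ before digit $k+1$.

Define $F_k=\beta_k^\top z_k(W_k)$. Then $F_0=f(x)$, $F_T=0$, and

$$\begin{aligned}F_{k-1}-F_k={}&\beta_{k-1}^\top z_{k-1}(W_{k-1}\cap E_k)-\beta_{k-1}^\top z_{k-1}(W_k\setminus W_{k-1})\\&+\beta_{k-1}^\top\big(z_{k-1}(W_k)-U_kz_k(W_k)\big).\end{aligned}$$

For the first term, round $4^k\beta_{k-1}$ to a nearest $v\in\mathcal G$. This changes its product with any vector of $[-2,2]^{d+1}$ by at most $1/4$. By (5), $\chi_{k,a,v}=1$ in $w^\star$ for every digit $a$ other than the $k$th digit of $w^\star$.

Split $W_{k-1}\cap E_k$ according to $a$ and the value of $\chi_{k,a,v}$. On each part $A$ where this bit is 1, (9) gives $4^k\beta_{k-1}^\top z_{k-1}(A)\ge y(A)/2$. The other parts have total weight $O(s)\sigma_k$ by (10). The first term is therefore at least $4^{-k}(\kappa_k/2-O(Cs)\sigma_k)$.

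The second term has absolute value $O(C)4^{-k}\sigma_k$, by (7) and (10).

For the third term, use (8) with $A=W_k$. Replacing $\bar z_k(W_k\cap\{w_i=1\})$ by $w_i^\star\bar z_k(W_k)$ changes each coordinate by at most $2y(W_k\cap[w_i])$. After all replacements, the left side of (8) is $\gamma(z_{k-1}(W_k)-U_kz_k(W_k))$ with $\gamma\ge1$. By (10), the third term has absolute value $O(Cs^2)4^{-k}\sigma_k$.

Summing over $k$ gives

$$f(x)\ge\sum_k4^{-k}\Big(\frac{\kappa_k}2-O(Cs^2)\sigma_k\Big)\ge\Big(\frac12-O(Cs^2)4^{-\nu}\Big)\sum_k4^{-k}\kappa_k.$$

This is nonnegative for a suitable $\nu=O(\log s)$ that does not depend on $f$. ∎

## 4. Linear Inequalities for Conic Sets

We use four published results.

- *Optimization* [18]. In fixed dimension, a linear function can be optimized over the integer points of a convex semialgebraic set in time polynomial in the number, degree, and encoding length of its defining polynomials.
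- *Flatness* [17]. There is a constant $\Phi_d$ with the following property. If a convex body of dimension at most $d$ misses a full lattice of its affine hull, then some nonconstant affine function, integral on that lattice, varies by at most $\Phi_d$ on the body.
- *Unions* [6]. From formulations of several polytopes, one obtains in polynomial time a formulation of the convex hull of their union.
- *Helly property* [3]. If finitely many convex sets have no common point in $\mathbb Z^p\times\mathbb R^{d-p}$, then at most $(d+1)2^d$ of them already have none.

**Regular Systems.** Consider $r$ constraints

$$c_j(x)\ge a_j(x)\,\varphi_j\big(b_j(x)/a_j(x)\big),\qquad j=1,\dots,r,\tag{11}$$

with $a_j,b_j,c_j$ affine. Each $\varphi_j:\mathbb R\to\mathbb R$ is continuously differentiable and consists of at most three polynomial pieces, given by their coefficient lists, on which $2\le\varphi_j''\le6$. A linear inequality is the case $a_j=1$, $b_j=0$, $\varphi_j(\theta)=\theta^2$. The system is *regular* if its linear inequalities include finite bounds on all variables and positive lower bounds on the $a_j$ of the other constraints.

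Let $K$ be its solution set, which is compact and convex, and let $X=K\cap\mathbb Z^d$. We fix $d$ and $r$ and may assume $X\ne\emptyset$. Put

$$\theta_j=\frac{b_j}{a_j},\qquad \zeta_j=\frac{c_j}{a_j}-\varphi_j(\theta_j),\qquad t_j(x,\tau)=\frac{c_j}{a_j}-\varphi_j(\tau)-\varphi_j'(\tau)(\theta_j-\tau).$$

The function $a_j(x)t_j(x,\tau)$ is affine in $x$. It is the slack of the tangent inequality at $\tau$. The curvature bounds give

$$\zeta_j+(\theta_j-\tau)^2\le t_j(x,\tau)\le\zeta_j+3(\theta_j-\tau)^2.\tag{12}$$

At integer points of the bounding box, the slacks in (11), where defined, are rationals of polynomial length. Add a sufficiently small positive rational of polynomial length to each $c_j$. This preserves $X$, keeps each $a_j$ bounded away from zero, and makes all constraints strict on $X$.

We can now compute a number $R$ of polynomial length such that $\zeta_j\ge1/R$ on $X$, and

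$$1/R\le a_j(x)\le R,\qquad t_j(x,\theta_j(x'))\le R\qquad(x,x'\in K).$$

By Cramer's rule, $\operatorname{conv}X$ is described by inequalities with integer coefficients of polynomial length. Enlarging $R$ and scaling, we may write them as $f\ge0$, where

$$|f|\le\tfrac12\ \text{ on }K,\qquad f(X)\subseteq\{0\}\cup[1/R,\infty).\tag{13}$$

**The Schemes.** Choose an even $T=O(\log R)$ such that the numbers

$$Q=T+3,\qquad D=448\,rQ^2,\qquad C=D^{d+1}+1$$

satisfy $C4^{-T}<1/R$. Choose an integer $q>8C\Phi_d$ with $q=O(C)$. Divide $X$ into *classes* according to $x\bmod q$ and the values $n_j=\lfloor\log_2a_j(x)\rfloor$. There are polynomially many classes.

A scheme for a class $Y$ divides the steps $1,\dots,T$ into consecutive, possibly empty *phases* $0,\dots,d$. In each phase, each constraint $j$ is either *idle* or has two integer parameters $|e_j|\le2T$ and $0\le o_j<Q$. These define nested grids

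$$2^{e_j}\big(2^{-k}\mathbb Z+o_j/Q\big),\qquad k=0,\dots,T,$$

of mesh $\omega_{jk}=2^{e_j-k}$. Grid intervals are closed on the left and open on the right.

Step $k$ splits a nonempty cell using the parameters of its phase. For each non-idle $j$, take the interval of grid $k-1$ that contains the value of $\theta_j$ at the lexicographically smallest point of the cell. One bit records whether $\theta_j(x)$ is at least its midpoint, and so selects a half $[\vartheta,\vartheta+\omega_{jk})$. A second bit records whether $t_j(x,\vartheta)\le4\omega_{jk}^2$. Pad the result with zeros to $2r+1$ bits, so that some digit is never used.

Both tests are linear inequalities in $x$. Each cell therefore consists of the points of a lattice coset in a convex semialgebraic set, and the scheme is efficient by [18]. There are polynomially many schemes.

**Lemma 2** *For every nonempty class $Y$ and every affine $f$ satisfying (13), one of these schemes makes $f$ $C$-tame.*

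*Proof.* We choose the phases and the word together. If a cell becomes empty, the remaining choices are arbitrary. Suppose that phase $i$ starts from a nonempty cell $Y_{k_0}$. Define

$$\mathcal A=\operatorname{aff}Y_{k_0},\qquad \mu=\min_{K\cap\mathcal A}f=f(x^0),\qquad g=f-\mu.$$

We maintain

$$\dim\mathcal A\le d-i,\qquad g\le D^i4^{-k_0}\ \text{ on }Y_{k_0}.\tag{14}$$

This holds at the start by (13).

*Parameters.* The points of $Y_{k_0}$ are strictly feasible. The Karush–Kuhn–Tucker conditions at $x^0$ therefore give $\lambda_j\ge0$ such that, on $\mathcal A$,

$$g(x)=\sum_j\lambda_ja_j(x)\,t_j(x,\tau_j),\qquad\tau_j=\theta_j(x^0).$$

Put $\Lambda_j=2^{n_j}\lambda_j$. On $Y_{k_0}$, the function $g$ lies between $\sum_j\Lambda_jt_j(x,\tau_j)$ and twice this sum. Since $g\le1$ and $t_j\ge1/R$ there, we have $\Lambda_j\le R$.

Declare $j$ idle if $\Lambda_j\le4^{-T}/R$. Its term in the sum is then at most $4^{-T}$. Otherwise choose $e_j$ with

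$$8Q^2D^i\le\Lambda_j4^{e_j}<32Q^2D^i.$$

Since $CR<4^T$, this gives $|e_j|\le2T$.

Choose $o_j$ so that $\tau_j$ has distance at least $\omega_{jk}/(2Q)$ from grid $k$, for all $k\le T$. Such a shift exists by the argument of Chan [13]. As $Q$ is odd, the numbers $2^ko_j/Q$ run through all multiples of $1/Q$ modulo 1. Each of the $T+1<Q$ grids thus excludes at most one shift.

*Descent.* Say that $x\in Y_{k_0}$ *passes at depth $k$* if, for all non-idle $j$, the value $\theta_j(x)$ lies in the interval $[\vartheta,\vartheta+\omega_{jk})$ of grid $k$ that contains $\tau_j$, and $t_j(x,\vartheta)\le4\omega_{jk}^2$.

By (12), passing implies $t_j(x,\tau_j)\le7\omega_{jk}^2$ for all these $j$. Failing implies $t_j(x,\tau_j)\ge\omega_{jk}^2/(4Q^2)$ for one of them, because either $\theta_j(x)$ is outside the interval or $\zeta_j(x)>\omega_{jk}^2$. Hence

$$x\text{ passes}\ \Rightarrow\ g(x)\le D^{i+1}4^{-k},\qquad x\text{ fails}\ \Rightarrow\ g(x)\ge2D^i4^{-k}.\tag{15}$$

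By (14), all points of $Y_{k_0}$ pass at depth $k_0$. Inductively, the points of $Y_{k-1}$ that pass at depth $k$ form one child, which we take as $Y_k$. We take this step as long as $k\le T$ and $|\mu|\le4^{-k}$. Since $f=g+\mu$, (15) gives the first two conditions of (5). If we reach depth $T$, then $f<1/R$ on $Y_T$, so $f=0$ there and we are done.

*End of a phase.* Otherwise we stop at a depth $k$ with $k_0\le k<T$ and $|\mu|>4^{-k-1}$. If $\mu>0$, then $f>4^{-k-1}$ on all of $Y_k$. An unused digit makes $Y_{k+1}$ empty and completes (5).

Suppose $\mu<0$, which requires $\dim\mathcal A\ge1$. The set

$$S=\{x\in K\cap\mathcal A:g(x)\le|\mu|/2\}$$

is full-dimensional in $\mathcal A$ by strict feasibility. It has no integer point, because $f<0$ on it. Flatness gives a nonconstant affine function $\psi$ on $\mathcal A$, integral on $\mathcal A\cap\mathbb Z^d$, that varies by at most $\Phi_d$ on $S$.

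For $x\in Y_k$ we have $g(x)<4C|\mu|$, so $x^0+(x-x^0)/(8C)\in S$. Hence $\psi$ varies by less than $q$ on $Y_k$. On the other hand, any $x,x'\in Y_k$ are congruent modulo $q$. Thus $x+(x'-x)/q$ is an integer point of $\mathcal A$, and $q$ divides $\psi(x')-\psi(x)$.

It follows that $\psi$ is constant on $Y_k$, so the dimension has dropped. Start phase $i+1$ from $Y_k$. The new minimum is at least $\mu$, so (15) restores (14). In phase $d$ the case $\mu<0$ cannot occur, and the construction ends. ∎

For each nonempty class $Y$, intersect the polytopes of Proposition 1 over all its schemes. The result contains $Y$, and by Lemma 2 it lies in $\operatorname{conv}X$. Taking the convex hull of the union over all classes proves the following.

**Proposition 2** *For fixed $d$ and $r$, a formulation of the integer hull of a regular system can be computed in polynomial time.*

**Continuous Variables and Exponential Cones.** For $\varphi(\theta)=\theta^2$ and $\varphi(\theta)=\exp\theta$, the set

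$$\mathcal K_\varphi=\operatorname{cl}\{(a,b,c):a>0,\ c\ge a\varphi(b/a)\}$$

is the rotated second-order cone and the exponential cone, respectively. Both contain $\mathbf e+[-\frac1{10},\frac1{10}]^3$, where $\mathbf e=(1,0,2)$. For affine maps $A_j$ and cones $\mathcal K_j$ of these two kinds, put

$$X^\varepsilon=\{x\in\mathbb Z^p\times\mathbb R^{d-p}:A_j(x)+\varepsilon\mathbf e\in\mathcal K_j\text{ for all }j\}.$$

Any number of constraints is allowed. They must include finite bounds on all variables.

**Theorem 3** *Fix $d$. For $0<\varepsilon\le1$, one can compute a formulation of a polytope $P$ with*

$$\operatorname{conv}X^0\subseteq P\subseteq\operatorname{conv}X^\varepsilon$$

*in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* If $f\ge0$ is valid for $X^\varepsilon$, apply the Helly property to the constraints intersected with the bounding box and with $\{f<0\}$. It shows that $f\ge0$ is already valid for the mixed-integer set given by the bounds and at most $(d+1)2^d$ constraints. We may therefore treat these polynomially many subsystems separately and intersect the results. So assume that the number of constraints is fixed.

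Restrict the continuous variables to a grid of mesh $\eta$. Choose $\eta$, of polynomial length, so that changing these variables by at most $\eta$ changes each coordinate of each $A_j$ by at most $\varepsilon/40$. Such a change is absorbed by $\varepsilon\mathbf e/4$. It now suffices to formulate $\operatorname{conv}G$ for a set $G\subseteq X^{3\varepsilon/4}$ that contains all grid points of $X^{\varepsilon/4}$. We then take

$$P=\operatorname{conv}G+\big(\{0\}^p\times[-\eta,\eta]^{d-p}\big).$$

For each $j$, write $(a,b,c)=A_j(x)+\varepsilon\mathbf e/2$. The conditions $a\ge\varepsilon/4$ and $(a,b,c)\in\mathcal K_j$ hold on $X^{\varepsilon/4}$, and we impose them. For a second-order cone they have the form (11).

For an exponential cone, choose a polynomially bounded integer $N$ so that these conditions force $b/a\le N$ on the box, and so that $a\exp(-N)\le\varepsilon/40$ there. Replace the cone constraint by the disjunction of $\{b\le-Na,\ c\ge0\}$ and the pieces

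$$ka\le b\le(k+1)a,\qquad c\ge\gamma_k\,a\,\hat\varphi(b/a-k),\qquad k=-N,\dots,N-1.$$

Here $\gamma_k>0$ is a rational lower approximation of $\exp(k)/2$. The function $\hat\varphi$ is a Taylor polynomial of $2\exp\theta$ at 0 on $[0,1]$, continued differentiably by quadratics with second derivative 2.

The cone constraint implies the disjunction. With polynomial degree and precision, the disjunction implies $(a,b,c+\varepsilon/40)\in\mathcal K_j$, and hence $A_j(x)+3\varepsilon\mathbf e/4\in\mathcal K_j$.

Let $G$ be the set of grid points that satisfy the resulting conditions. After rescaling the grid, $G$ is the union of the integer points of polynomially many regular systems. Proposition 2 and [6] complete the proof. ∎

**Proof of Theorem 1.** The Helly argument above, applied to functions of the integer variables, reduces the problem to a fixed number of constraints.

Consider a constraint $\|Bz+b\|\le t(z)$, where $z=(x,x')$ and $t$ is affine. Rational elimination gives $\|Bz+b\|^2=\sum_i\delta_il_i(z)^2$, with at most $d+1$ affine functions $l_i$ and with $\delta_i>0$. The constraint is equivalent to the existence of $v_i$ such that

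$$t\ge0,\qquad (t,l_i,v_i)\in\mathcal K_{\theta^2},\qquad\sum_i\delta_iv_i\le t.$$

The $v_i$ have bounds of polynomial length. Thus $X$ is the projection of a set $X^0$ with a fixed number of variables and constraints.

Take an integer point $x\notin X$ in the projection of $X^1$. By compactness, there is a least $\varepsilon(x)>0$ for which $x$ lies in the projection of $X^{\varepsilon(x)}$.

Apply Tarski's quantifier elimination once, treating the data as parameters. It describes the projection by sign conditions on a fixed list of integer polynomials in $x$, $\varepsilon$, and the data. After $x$ and the data are substituted, $\varepsilon(x)$ is a root of one of these polynomials that is not identically zero. This polynomial has fixed degree and coefficients of polynomial length, so $\log(1/\varepsilon(x))$ is polynomially bounded, uniformly in $x$.

Hence $X^\varepsilon$ and $X^0$ have the same projection for some $\varepsilon>0$ of polynomial length. The polytope of Theorem 3 then projects onto $\operatorname{conv}X$. ∎

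## 5. Linear Inequalities for $H_n$

We return to the sets of [10], and to the monomials with general exponents whose continuous envelopes are studied in [9, 21].

Take $x\in[\ell,u]$ with $x_{n+1}\le\prod_{i\le n}x_i$. Decreasing its factors toward their lower bounds reaches a point of $M_n$. Every inequality $f\ge0$ that is valid for $M_n$ and has nonnegative coefficients on the factors is therefore valid for $H_n$. This includes all LTIs.

Now consider an extreme point of $H_n$ with $\ell_{n+1}<x_{n+1}<u_{n+1}$. It lies in $M_n$, since otherwise $x_{n+1}$ could move both ways. Each factor is at a bound, since the product is linear in that factor. Thus $H_n$ is the convex hull of at most $2^n$ rational points and the two sets

$$S_z=\Big\{x\in[\ell,u]:x_{n+1}=z\le\prod_{i=1}^nx_i\Big\},\qquad z\in\{\ell_{n+1},u_{n+1}\}.$$

The set $S_0$ is a box. For $z>0$, the product constraint says that the geometric mean of $x_1/z,x_2,\dots,x_n$, padded with ones to a power of two, is at least 1. A binary tree of constraints $v^2\le v'v''$ expresses this with bounded auxiliary variables. Homogenizing these systems and their bounds represents the convex hull of the union. So $H_n$ is the projection of a bounded second-order cone system whose dimension depends only on $n$.

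**Theorem 4** *Fix $n$. Formulations of the following polytopes can be computed in polynomial time:*

*(a) $\operatorname{conv}(H_n\cap\mathbb Z^{n+1})$;*

*(b) $\operatorname{conv}\{x\in\mathbb Z^n\cap[\ell,u]:\prod_ix_i^{\alpha_i}\ge\gamma\}$, where $1\le\ell\le u$, and $\gamma$ and the $\alpha_i$ are positive rationals written in binary.*

*Proof.* Part (a) follows from Theorem 1 and the representation above.

For (b), use the exponential cone system

$$x_i\ge\exp v_i,\qquad1/\gamma\ge\exp v_0,\qquad v_0+\sum_i\alpha_iv_i\ge0,$$

with bounds on $v$ that admit $v_i=\log x_i$ and $v_0=-\log\gamma$. Put $\lambda(x)=\sum_i\alpha_i\log x_i-\log\gamma$. For small $\varepsilon$, the points of $X^\varepsilon$ satisfy the original bounds on $x$ and $\lambda(x)\ge-R\varepsilon$, with $R$ of polynomial length.

By Baker and Wüstholz [5], a nonzero rational linear form in a fixed number of logarithms of positive rationals has absolute value at least $2^{-L^{O(1)}}$, where $L$ is its encoding length. For a suitable $\varepsilon$ of polynomial length, $\lambda(x)\ge-R\varepsilon$ therefore implies $\lambda(x)\ge0$. Theorem 3 gives the exact hull after projection. ∎

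The formulation in (a) implies all LTIs and every cut, of any rank, that can be derived from them by integrality. It is still a relaxation of $M_n\cap\mathbb Z^{n+1}$. By Theorem 2, this gap cannot be closed in polynomial time even for $n=2$, unless $\mathrm P=\mathrm{NP}$.

## 6. Concluding Remarks

In fixed dimension, the integer hull of a bounded second-order cone system has a polynomial-size linear formulation, although it can have exponentially many facets. For bounded products, one such LP combines the whole family of lifted tangent inequalities with integrality.

The degrees of our polynomial bounds are very large, and we make no claim about computational performance. It remains to find formulations small enough for use in a solver, starting with products of two or three integer variables.
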